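# Localization from Hop Counts on Unknown Smooth Isotropic Terrain: k Beacons Are Worth k² Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study localization from hop counts to $k$ random beacons in a dense planar network whose radio range varies over the field in an unknown way. The range is assumed to be independent of direction and to have smoothness $s>4$ as a function of position. We give a learning scheme that locates a random sensor in an interior region with root-mean-square error $O(r+k^{-(s+1)+\epsilon})$, where $r$ is the nominal range. The field may have holes. We also prove that the exponent $s+1$ cannot be improved: in a convex field with ideal hop counts and $k^{-(2s-4)}\le r\le1$, every method has worst-terrain mean error at least $k^{-(s+1)-\epsilon}$. In that setting, for $s>5$, about $r^{-1/(s+1)}$ beacons are therefore necessary and sufficient for an error of the order of one hop. If the range may also depend on direction, no method beats $k^{-(s+1)/2}$, the usual rate for learning from $k$ labels. Isotropy thus makes $k$ beacons as informative as $k^2$ labels.**

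***Index Terms*— Sensor networks, range-free localization, hop counts, minimax rate, travel-time tomography**

## I. Introduction

In range-free localization, a few beacons know their positions, and every other sensor must infer its own position from hop counts. If a hop covers the same distance everywhere, this can be done by multilateration [2], and error bounds are known for homogeneous random networks [3], [4]. In a real field, the distance covered by a hop changes from place to place and is not known in advance.

Learning-based techniques [1], [5], [6] avoid modeling this relation. In LSVM, due to Tran and Nguyen [1], a head beacon collects the beacon positions and all beacon-to-beacon hop counts, trains a model, and broadcasts it. Each sensor applies the model to its own hop counts. Their analysis bounds the location error in terms of a classification error and argues that more beacons make it small. It leaves a basic question open: *when the field is unknown, how fast can the error decrease with the number $k$ of beacons?*

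We describe the field by an unknown function $c$ of smoothness $s$, the *terrain*, so that the radio range at $x$ is about $r/c(x)$ in every direction. Coordinates have one more derivative than the metric they carry. A learner that regards the beacons as $k$ labeled points in the plane can therefore hope for the classical rate $k^{-(s+1)/2}$ [7]. We show that the correct rate is its square.

- **Upper bound (Theorem 3.4).** Let $s>4$, and suppose that scaled hop counts are within $O(r)$ of the terrain distance, as they are in a dense network. Using only the information available to LSVM, a random sensor in a fixed interior region can be located with root-mean-square error $O(r+k^{-(s+1)+\epsilon})$.
- **Lower bound (Theorem 4.2).** In a convex field with ideal hop counts and $k^{-(2s-4)}\le r\le 1$, every method has mean error at least $k^{-(s+1)-\epsilon}$ on some terrain.
- **Role of isotropy (Proposition 4.4).** In a convex field whose terrain may depend on direction, every method has error $\Omega(k^{-(s+1)/2})$ on some terrain, even with exact distances. No guarantee that rests on smoothness alone can reach our rate.

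The gain arises because a hop count between two beacons says something about every point on the path between them. Our scheme spreads each prediction error back along its path, and so resolves the terrain at scale about $1/k$, far below the beacon spacing $k^{-1/2}$. For the lower bound, we construct a small change of terrain that, to first order, leaves all beacon-to-beacon distances unchanged and imitates a displacement of the sensor.

The closest mathematical work is on travel-time tomography. Uniqueness and stability from a continuum of boundary measurements are classical [8], [9]. So is the resolution of regularly sampled straight rays [10]. Statistical inversion from independently sampled geodesics is studied in [11], and recovery from interior sources in [12], [13]. Our data are different: the rays join $k$ scattered points, so they are strongly dependent and end inside the unknown medium, and the quantity sought is the position of a further point. To our knowledge, the optimal rate for this problem was not known.

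Several tools are borrowed. The mapping properties in Section II are a finite-smoothness version of those in [9], proved by the expansion method of [14]. Correcting an estimate repeatedly with fresh samples is a standard Monte Carlo device [15], as is the median selection of [16]. Our invisible perturbations are relatives of the "ghosts" of tomography [17].

Section II collects facts about geodesic integrals. Section III presents the scheme and analyzes its error. Section IV proves the lower bounds, and Section V concludes.

## II. Geodesic Integrals

Fix $s>4$ and $A>0$. The class of terrains is
$$\mathcal C=\{c\in C^s(\mathbb R^2):\ 1/2\le c\le2,\ \|c-1\|_{C^s}\le A\},$$
where $C^s$ is the Hölder space. The cost of a path is the integral of $c$ with respect to Euclidean arclength. We write $H^\alpha$ for the Sobolev spaces on $\mathbb R^2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on all fixed parameters, but not on $k$, $r$ or $c$.

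Let $\gamma_{z,\theta}(t)$ be the geodesic that leaves $z$ in direction $\theta$ at unit Euclidean speed. With $\theta^\perp$ the unit normal, its direction angle turns at rate $\langle\nabla\log c,\theta^\perp\rangle$. We use two consequences.

**(G1)** The flow preserves the measure $c(z)\,dz\,d\theta$. Indeed, the relevant divergence is $\langle\nabla c,\theta\rangle+\partial_\theta\langle\nabla c,\theta^\perp\rangle=0$.

**(G2)** Let $\rho$ be a small constant, and dilate the plane by $1/\rho$. The turning rate then has $C^3$ norm $O(\rho)$. For $|t|\le30$, the flow is therefore $O(\rho)$-close in $C^3$ to straight motion, and so is $(\gamma_{z,\theta}(t)-z)/t=\int_0^1\gamma'_{z,\theta}(ut)\,du$. Thus geodesic and ordinary polar coordinates about $z$ are related by a map that is $O(\rho)$-close to the identity in $C^3$, jointly in all variables.

In the original scale, it follows that the area element is comparable to $t\,dt\,d\theta$. Also, points $x,y$ with $|x-y|\le6\rho$ are joined by a unique cheapest path, which is a geodesic of length at most $7\rho$. Write $d_c(x,y)$ for its cost and $X_cu(x,y)$ for the arclength integral of a function $u$ along it.

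*Lemma 2.1 (Linearization):* Let $c,c'\in\mathcal C$, $f=c-c'$ and $|x-y|\le6\rho$. Then
$$|d_c(x,y)-d_{c'}(x,y)-X_{c'}f(x,y)|\lesssim\|f\|_{C^1(D)}^2,$$
where $D$ is the disc of radius $8\rho$ about either endpoint.

*Proof:* Each geodesic is a competitor for the other terrain, so
$$X_cf\le d_c-d_{c'}\le X_{c'}f.$$
Put $\eta=\|f\|_{C^1(D)}$. The two turning rates differ by $O(\eta)$. Geodesics with the same initial data therefore differ at time $t$ by $O(\eta t)$ in direction and $O(\eta t^2)$ in position. By (G2), the two geodesics from $x$ to $y$ differ by $O(\eta)$ in position and in length. Hence $|X_cf-X_{c'}f|\lesssim\eta^2$. ■

For an amplitude $a$ on $\mathbb R^2\times S^1\times[0,\infty)$, define
$$S_au(z)=\int_{S^1}\int_0^\infty a(z,\theta,t)\,u(\gamma_{z,\theta}(t))\,dt\,d\theta .$$
Fix an even smooth function $\beta$ supported in $[-1,1]$, with $\hat\beta\ge0$ and $\hat\beta(0)>0$. Put
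$$N_cu(z)=\int_{S^1}\int_{\mathbb R}\beta(t/\rho)\,u(\gamma_{z,\theta}(t))\,dt\,d\theta. \tag{1}$$
This is $S_a$ with $a=2\beta(t/\rho)$.

*Lemma 2.2 (Smoothing):* If $\rho$ is small enough, the following hold uniformly over $c\in\mathcal C$.

(a) If $\|a\|_{C^2}\lesssim1$ and $a=0$ for $t\ge10\rho$, then $S_a$ is bounded as a map $L^2\to H^1$, $H^{-1}\to L^2$ and $H^{-1/2}\to H^{1/2}$.

(b) $\displaystyle\iint_{|x-y|\le6\rho}|X_cu(x,y)|^2\,dx\,dy\lesssim\|u\|_{H^{-1/2}}^2$.

(c) $\|u\|_{H^{-1}}\lesssim\|N_cu\|_{L^2}$.

*Proof:* (a) Dilate by $1/\rho$. By (G2), $S_a$ has a kernel of the form
$$\tilde a(z,\omega,\varrho)/\varrho,\qquad z'=z+\varrho\omega,$$
where $\tilde a$ is $C^2$ and vanishes for $\varrho\ge11$. We show that every such kernel maps $L^2$ to $H^1$ with norm $O(\|\tilde a\|_{C^2})$.

By a partition of unity, we may assume that $u$ is supported in a unit disc and that $z$ ranges over a bounded disc. The kernel $(\tilde a(z,\omega,\varrho)-\tilde a(z,\omega,0))/\varrho$ is bounded and has $z$-gradient $O(1/\varrho)$, so Schur's test handles it.

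For the remaining kernel, expand $\tilde a(z,\omega,0)=\sum_n a_n(z)e^{in\omega}$, where $|a_n|\lesssim(1+n^2)^{-1}$. The Fourier transform of $e^{in\omega}/\varrho$ has modulus $2\pi/|\xi|$ for every $n$. Thus the terms in which the gradient falls on the convolution have summable $L^2$ norms. The terms in which it falls on $a_n$ add up to a kernel of size $O(1/\varrho)$, and so does the undifferentiated operator. This proves the $L^2\to H^1$ bound.

The adjoint has amplitude $\tilde a(z+\varrho\omega,-\omega,\varrho)$, which is of the same type. Duality and interpolation give the other two bounds.

(b) Choose a smooth $w\ge0$ that equals 1 on $[0,7\rho]$ and vanishes beyond $8\rho$. By (G2), the left side is at most a constant times
$$\int c(x)\int_0^\infty w(\ell)\Big|\int_0^\ell u(\gamma_{x,\theta}(t))\,dt\Big|^2d\ell\,d\theta\,dx.$$
Expand the square and use (G1) to move the base point to one of the two integration points. The result is $\langle u,S_au\rangle$ with
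$$a=2c(z)\int_0^\infty w(\ell)(\ell-t)_+\,d\ell.$$
Now apply (a).

(c) After dilation, the straight-line version of (1) is, up to the factor $\rho$, the Fourier multiplier
$$\int_{S^1}\hat\beta(\langle\xi,\theta\rangle)\,d\theta\gtrsim(1+|\xi|)^{-1}.$$
The lower bound here does not depend on $\rho$. By (G2), the amplitudes $\tilde a$ of the curved and straight operators differ by $O(\rho)$ in $C^2$. Their difference therefore has norm $O(\rho)$ from $H^{-1}$ to $L^2$, and is absorbed when $\rho$ is small. ■

*Lemma 2.3 (Interpolation):* Suppose that $u$ is supported in a fixed disc, $\|u\|_{C^s}\lesssim1$, and $\|u\|_{H^{-1}}\lesssim E=\lambda^{s+1}$ with $\lambda\lesssim1$. Then
$$\|u\|_{H^{-1/2}}\lesssim\lambda^{s+1/2},\qquad \|u\|_{L^2}\lesssim\lambda^s,\qquad \|u\|_{C^1}^2\lesssim E^{\kappa},$$
where $\kappa=2(s-1)/(s+2)$.

*Proof:* The Littlewood–Paley piece $u_j$ at frequency $2^j$ satisfies
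$$\|u_j\|_{L^2}\lesssim\min(2^jE,\,2^{-js}),\qquad \|u_j\|_{L^\infty}\lesssim\min(2^{2j}E,\,2^{-js}).$$
Sum over $j$ with the appropriate weights. ■

The assumption $s>4$ is exactly what makes $\kappa>1$.

## III. Localization by Learning the Terrain

### A. Network model

The field $\Omega$ is a bounded connected open subset of the plane, and it may have holes. The *interior region* $K\subset\Omega$ is a compact set with nonempty interior. For general points of $\Omega$, let $d_c$ be the infimal cost of a path within $\Omega$. For nearby points away from the border, this agrees with Section II.

The beacons $b_1,\dots,b_k$ are independent and uniform in $\Omega$. The sensor $p$ is independent of them and uniform in $K$. Measurements come from a function $T$ that is fixed before these points are drawn and satisfies
$$|T(x,y)-d_c(x,y)|\le r. \tag{2}$$
The errors may otherwise be arbitrary. An estimator $\hat p$ is given $r$, the beacon positions, and the values $T(b_i,b_j)$ and $T(p,b_j)$. It knows the class $\mathcal C$ but not the terrain.

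Hop counts in a dense network fit this model. Link two points when their $d_c$-distance is at most $r\le1/4$, and forward messages through a fixed set of relays. Suppose that $d_c$ is bounded and that every point of $\Omega$ is within $d_c$-distance $r^2$ of a relay. Cut a nearly cheapest path into pieces of cost at most $r-2r^2$, and move the cut points to relays. The hop count $H$ then satisfies
$$d_c\le rH\le d_c+r(1+4d_c).$$
So $T=rH$ obeys (2) with $O(r)$ in place of $r$. When relays fill the field, the hop count becomes $\lceil d_c/r\rceil$. We call this the *ideal hop count*.

### B. Learning model

Suppose that $c'$ is our current estimate and $f=c-c'$. By Lemma 2.1, the prediction error $T-d_{c'}$ is approximately $X_{c'}f$. The next lemma converts such errors into a smoothed picture of $f$. The cutoff $\chi$ makes the conversion local.

*Lemma 3.1 (Back-projection):* Let $c'\in\mathcal C$, and let $\chi$ be a fixed smooth function of compact support. There are signed measures $\mu_{xy}$, computable from $c'$ and $\chi$, such that for every continuous $f$,
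$$N_{c'}(\chi f)=\iint X_{c'}f(x,y)\,\mu_{xy}\,dx\,dy. \tag{3}$$
They have two properties.

(i) $\mu_{xy}=0$ unless $y\in\operatorname{supp}\chi$ and the geodesic from $x$ to $y$ has length in $[\rho,4\rho]$. For such a pair, $\mu_{xy}$ has bounded density on an arc of that geodesic or its continuation, within arclength $3\rho$ of both points.

(ii) $\iint|\mu_{xy}|\,dx\,dy$ is a bounded function of bounded support.

*Proof:* Write $\gamma=\gamma_{z,\theta}$. For $a\in[2\rho,3\rho]$ and $|t|\le\rho$, the function $t\mapsto X_{c'}f(\gamma(-a),\gamma(t))$ is a primitive of $f(\gamma(t))$. Integrate by parts in (1) and average over $a$:
$$N_{c'}(\chi f)(z)=-\frac1\rho\int_{S^1}\int_{2\rho}^{3\rho}\int_{-\rho}^{\rho}\partial_t\big[\beta(t/\rho)\chi(\gamma(t))\big]\,X_{c'}f(\gamma(-a),\gamma(t))\,dt\,da\,d\theta.$$
Multiply by a test function of $z$ and integrate. Change variables from $(z,\theta,a,t)$ to $(x,y,a)$, where $x=\gamma(-a)$ and $y=\gamma(t)$. By (G1) and (G2), the Jacobian is bounded above and below, because $a+t\in[\rho,4\rho]$. The remaining integral over $a$ defines $\mu_{xy}$ and gives (3) and (i). Taking absolute values before changing variables gives (ii). ■

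### C. Algorithms and Protocols

Fix $\epsilon\in(0,1)$, and set
$$\delta=r+k^{-(s+1)+\epsilon},\qquad \nu_0=\frac1{4s+4},\qquad \nu_1=\nu_0\min\Big(\kappa-1,\frac{\epsilon}{s+1}\Big),\qquad J=\lceil1/\nu_1\rceil.$$
We may assume that $\delta$ is below a small constant, since otherwise the claimed error bound is trivial.

Choose $\rho$ small enough for Section II, and small enough that there are smooth cutoffs $\chi_0,\dots,\chi_J$ with these properties:

- $\operatorname{supp}\chi_0$ lies in $\Omega$, at distance at least $20\rho$ from its border.
- $\chi_t=1$ within $10\rho$ of $\operatorname{supp}\chi_{t+1}$.
- $\chi_J=1$ within $10\rho$ of $K$.

Put $L=\lceil\log^2k\rceil$, and divide the beacons into $2JL+2$ disjoint batches of size $n=\lfloor k/(2JL+2)\rfloor$. Let $P$ be convolution with a smooth, compactly supported probability density at scale $1/n$. Put $\varrho_0=\delta^{\nu_0}$, so that $\varrho_0\ge\max(\sqrt r,k^{-1/4})$.

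*1) Training Phase:* The head beacon collects the beacon positions and the values $T(b_i,b_j)$.

*Algorithm 3.1 (Terrain Learning):*

1) Consider the pairs $b,b'$ of the first batch with $b$ within $\rho$ of $\operatorname{supp}\chi_0$ and $|b-b'|\le2\varrho_0$. Choose $c_0\in\mathcal C$ to minimize the maximum of $\big|c_0(b)|b-b'|-T(b,b')\big|$ over these pairs.

2) FOR $t=0,\dots,J-1$:

 a) Take the measures $\mu_{xy}$ of Lemma 3.1 for $c_t$ and $\chi_{t+1}$. Let $R=T-d_{c_t}$ on the pairs described in part (i) of that lemma, and $R=0$ elsewhere.

 b) Using two unused batches $(x_i)$ and $(y_j)$, form
 $$U=\frac{|\Omega|^2}{n^2}\sum_{i,j}R(x_i,y_j)\,P\mu_{x_iy_j}. \tag{4}$$

 c) Repeat b) with fresh batches until there are $L$ copies. Let $U^*$ be the copy that is the center of the smallest $L^2$ ball containing more than half of the copies.

 d) Choose $c_{t+1}\in\mathcal C$ to minimize $\|N_{c_t}(\chi_{t+1}(c_{t+1}-c_t))-U^*\|_{L^2}$.

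3) RETURN $\hat c=c_J$.

Both minimizations are convex. To avoid questions of attainment and measurability, they may be carried out over a fixed countable dense subset, with tolerance $k^{-(s+1)}$.

*2) Advertisement Phase:* The head beacon broadcasts $\hat c$ and the beacon positions.

*3) Localization Phase:* Fix a finite $(\rho/40)$-net of $K$. For each net point $z_0$, let $D(z_0)$ be the closed disc of radius $\rho/10$ about it. For $i=1,2$, fix a smooth probability density $a_i$ supported within $\rho/10$ of $z_0+5\rho e_i$.

*Algorithm 3.2 (Sensor Localization):*

1) Find the beacon $b$ of the first batch that minimizes $T(p,b)$. Let $z_0$ be the net point nearest to $b$.

2) With sums over the last batch, form, for $i=1,2$,
$$\Psi_i(z)=\frac{|\Omega|}n\sum_j a_i(b_j)\,d_{\hat c}(z,b_j),\qquad M_i=\frac{|\Omega|}n\sum_j a_i(b_j)\,T(p,b_j).$$

3) RETURN a point $\hat p\in D(z_0)$ that minimizes $|\Psi(\hat p)-M|$.

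### D. Error Analysis

Call a probability *negligible* if it is $O(k^{-B})$ for every fixed $B$. The first lemma shows that the $n^2$ dependent terms in (4) have small variance even though $P$ smooths only at scale $1/n$.

*Lemma 3.2 (Sampling Error):* Conditionally on $c_t$,
$$\mathbb EU=P\iint R\,\mu_{xy}\,dx\,dy,\qquad \mathbb E\|U-\mathbb EU\|_{L^2}^2\lesssim\frac{\log n}{n}\|R\|_{L^2}^2.$$

*Proof:* The formula for the mean is immediate. Put $F(x,y)=R(x,y)P\mu_{xy}$. Terms of (4) that share neither index are independent, so the variance is at most a constant times
$$\frac1n\int\Big\|\int F\,dy\Big\|_{L^2}^2dx+\frac1n\int\Big\|\int F\,dx\Big\|_{L^2}^2dy+\frac1{n^2}\iint\|F\|_{L^2}^2\,dx\,dy.$$
The function $P\mu_{xy}$ is $O(n)$ on a set of area $O(1/n)$ and vanishes elsewhere. The last term is therefore $O(\|R\|_{L^2}^2/n)$.

For the first term, fix $x$ and put
$$\bar R(\theta)=\int_\rho^{4\rho}|R(x,\gamma_{x,\theta}(\ell))|\,d\ell.$$
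By Lemma 3.1(i), the measure $\int|R|\,|\mu_{xy}|\,dy$ is dominated by a constant times the image of $\bar R(\theta)\,du\,d\theta$ under $(\theta,u)\mapsto\gamma_{x,\theta}(u)$, where $|u|\le3\rho$.

The part with $|u|\ge1/n$ has density $O(\bar R(\theta)/|u|)$, so its squared $L^2$ norm is $O(\log n)\int\bar R^2$. The other part has mass $O(n^{-1}\int\bar R)$. After $P$ is applied, its $L^2$ norm is $O(\int\bar R)$. Hence
$$\Big\|\i F\,dy\Big\|_{L^2}^2\lesssim\log n\int\bar R^2\,d\theta\lesssim\log n\int R(x,y)^2\,dy,$$
where the left side is the squared norm of $\int F\,dy$. The second term is treated in the same way, with polar coordinates about $y$. ■

We measure progress by $E_t=\|\chi_t(c-c_t)\|_{H^{-1}}$.

*Lemma 3.3 (Terrain Error):* Except with negligible probability, $E_J\lesssim\delta$.

*Proof:* Except with negligible probability, every disc of radius $\varr_0/10$ in $\Omega$ contains a beacon of the first batch, where $\varr_0=\varrho_0\ge k^{-1/4}$.

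For the pairs in Step 1, $d_c(b,b')=c(b)|b-b'|+O(\varrho_0^2)$. Since $r\le\varrho_0^2$, the true terrain has discrepancy $O(\varrho_0^2)$, and hence so does $c_0$. Near every point of $\operatorname{supp}\chi_0$ there is such a pair with $|b-b'|\ge\varrho_0/2$. Both terrains are Lipschitz, so $|c-c_0|\lesssim\varrho_0$ on this support. Thus $E_0\lesssim\delta^{\nu_0}$.

Consider round $t$, and condition on the earlier batches. Suppose that $E_t\lesssim E=\lambda^{s+1}$, where $\delta\le E\lesssim\delta^{\nu_0}$. Put $f=c-c_t$ and $V=N_{c_t}(\chi_{t+1}f)$.

Every disc to which we apply Lemma 2.1 lies in $\{\chi_t=1\}$. By that lemma, (2) and Lemma 2.3,
$$R=X_{c_t}(\chi_tf)+O(r+E^\kappa)$$
on the relevant pairs. Lemma 2.2(b) and Lemma 3.1 now give
$$\|R\|_{L^2}\lesssim\lambda^{s+1/2}+r+E^\kappa,\qquad \|\mathbb EU-PV\|_{L^2}\lesssim r+E^\kappa.$$
By Lemma 2.2(a),
$$\|PV-V\|_{L^2}\lesssim n^{-1}\|V\|_{H^1}\lesssim n^{-1}\|\chi_tf\|_{L^2}\lesssim\lambda^s/n.$$
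Combining these estimates with Lemma 3.2 yields
$$\big(\mathbb E\|U-V\|_{L^2}^2\big)^{1/2}\lesssim r+E^\kappa+\frac{\lambda^s}{n}+\lambda^{s+1/2}\sqrt{\frac{\log n}n}. \tag{5}$$

Since $E\ge\delta$, we have $\lambda\ge k^{-1+\epsilon/(s+1)}$. The last two terms in (5) are therefore $O(k^{-\epsilon\nu_0}E)$. Moreover, $k^{-\epsilon\nu_0}\le\delta^{\nu_1}$ and $E^{\kappa-1}\lesssim\delta^{\nu_1}$. So the left side of (5) is at most some $\eta\lesssim\delta+\delta^{\nu_1}E$.

Each copy of $U$ is within $2\eta$ of $V$ with probability at least $3/4$. More than half of the copies are this close, except with probability $e^{-L/8}$, which is negligible. In that case, the ball chosen in Step 2c has radius at most $4\eta$ and contains one of these copies. Hence $\|U^*-V\|_{L^2}\le6\eta$.

The true terrain is a competitor in Step 2d. By the triangle inequality and Lemma 2.2(c),
$$E_{t+1}\lesssim\|N_{c_t}(\chi_{t+1}(c-c_{t+1}))\|_{L^2}\lesssim\delta+\delta^{\nu_1}E.$$
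Induction gives $E_t\lesssim\delta+\delta^{\nu_0+t\nu_1}$. The lemma follows because $J$ is a constant and $J\nu_1\ge1$. ■

*Theorem 3.4 (Localization Error):* Assume the model of Section III-A, with $s>4$ and $0<\epsilon<1$. There is a constant $C$, depending only on $\Omega,K,s,A,\epsilon$, such that for every $c\in\mathcal C$ and every $T$ satisfying (2),
$$\big(\mathbb E|\hat p-p|^2\big)^{1/2}\le C\big(r+k^{-(s+1)+\epsilon}\big).$$

*Proof:* The error is always bounded, so negligible events may be ignored. The first batch has a beacon within $\varrho_0$ of $p$. Since $d_c(x,y)\ge|x-y|/2$, the beacon selected in Step 1 of Algorithm 3.2 is within $O(\varrho_0)$ of $p$. Hence $p\in D(z_0)$. There are only boundedly many net points, so it suffices to fix one and integrate the squared error over $p\in D(z_0)\cap K$.

Except with negligible probability, the total weights $(|\Omega|/n)\sum_ja_i(b_j)$ lie in $[1/2,2]$. The gradient of $d_{\hat c}(\cdot,b)$ at $z$ is $-\hat c(z)$ times the initial direction of the geodesic to $b$. On $D(z_0)$, therefore, $\nabla\Psi_i$ has length at least $1/5$ and makes an angle at most $1/10$ with $-e_i$.

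Every segment in this disc makes an angle at most $\pi/4$ with one of the axes. Integrating the corresponding gradient along it gives $|\Psi(z)-\Psi(z')|\gtrsim|z-z'|$. By the choice of $\hat p$,
$$|\hat p-p|\lesssim|M-\Psi(p)|.$$

Condition on the training batches, and put $u=\chi_J(c-\hat c)$. Lemma 3.3 gives $\|u\|_{H^{-1}}\lesssim\delta$. By (2) and Lemmas 2.1 and 2.3,
$$M_i-\Psi_i(p)=\frac{|\Omega|}n\sum_ja_i(b_j)X_{\hat c}u(p,b_j)+O(\delta). \tag{6}$$

For fixed $p$, the first term on the right has mean $\int a_i(y)X_{\hat c}u(p,y)\,dy$. In geodesic polar coordinates, this equals $S_au(p)$ with
$$a(z,\theta,t)=\int_t^{7\rho}a_i(\gamma_{z,\theta}(\ell))\,\mathcal J(z,\theta,\ell)\,d\ell.$$
Here $\mathcal J$ is the polar Jacobian, which is $C^2$ by (G2). We cut the amplitude off smoothly in $z$ just outside $D(z_0)$, and extend it by zero for $t>7\rho$. Lemma 2.2(a) shows that the mean has norm $O(\delta)$ in $L^2(dp)$.

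Write $\delta=\lambda^{s+1}$, so that $\lambda\gtrsim1/n$. By Lemmas 2.2(b) and 2.3, the variance of the same term, integrated over $p$, is at most a constant times
$$\frac1n\|u\|_{H^{-1/2}}^2\lesssim\frac{\lambda^{2s+1}}n\lesssim\delta^2.$$
Together with (6), this proves the theorem. ■

## IV. Optimality Study

In this section $\Omega$ is convex, and $X_0g(x,y)$ denotes the integral of $g$ along the straight segment from $x$ to $y$.

### A. Invisible perturbations

We need a change of terrain that the beacons cannot detect and that the sensor mistakes for a displacement. This imposes about $k^2$ linear constraints, which are badly conditioned because many beacon triples are almost collinear. We avoid inverting them by using a product with one factor per beacon.

*Lemma 4.1 (Invisible Perturbation):* Fix $\epsilon'>0$, an integer $l\ge1$ and a unit vector $e$. Put $h=k^{-1-\epsilon'}$. Let $p\in\Omega$, and let $\theta_j$ be the direction from $p$ to $b_j$. With probability $1-o(1)$, uniformly in $p$, all $|b_j-p|\ge h$ and there is a real Schwartz function $g$ such that:

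(i) $X_0g(b_i,b_j)=0$ for all $i,j$;

(ii) $X_0g(p,b_j)=\langle e,\theta_j\rangle+O(k^{-B})$ for all $j$ and every fixed $B$;

(iii) $\sum_{q=0}^lh^{2q}\|\nabla^qg\|_{L^2}^2\le\log k$.

*Proof:* Take $p=0$, write $b_j=(x_j,y_j)$, and put $Z=k^{\epsilon'/2}$. With probability $1-O(kZh)=1-o(1)$, all $|x_j|$ and $|y_j|$ exceed $Zh$.

*Step 1: Functions on lines.* Represent the line $y=u+mx$ by $(u,m)$. Suppose that
$$\psi(u,m)=\iint\hat\psi(\eta,\zeta)\,e^{i(\eta u+\zeta m)}\,d\eta\,d\zeta,$$
where $\hat\psi$ is smooth and compactly supported in $\{\eta\ge1/h\}$. Define
$$f_\psi(x,y)=\int\hat\psi(\eta,\eta x)\,\eta\, e^{i\eta y}\,d\eta.$$
For any interval $I$, the substitution $\zeta=\eta x$ gives
$$\int_If_\psi(x,u+mx)\,dx=(\Pi_I\psi)(u,m), \tag{7}$$
where $\Pi_I$ multiplies $\hat\psi$ by the indicator of $\{\zeta/\eta\in I\}$.

For $I=\mathbb R$, the Fourier transform of (7) in $u$ is $\hat f_\psi(-m\eta,\eta)$. Since $h\eta\ge1$, Plancherel's theorem gives
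$$\sum_{q=0}^lh^{2q}\|\nabla^qf_\psi\|_{L^2}^2\lesssim h^{2l+1}\iint(1+m^2)^l\,|\partial_u^{l+1}\psi|^2\,du\,dm. \tag{8}$$

*Step 2: The desired effect.* Write $1=\alpha_1+\alpha_2$ on the circle of directions, with both functions smooth and $\pi$-periodic. Let $\alpha_1$ be supported where $|\tan\theta|\le2$, and $\alpha_2$ where $|\cot\theta|\le2$. The formula
$$v(\tan\theta)=\alpha_1(\theta)\cos\theta\,\langle e,\theta\rangle$$
defines a smooth function $v$ of compact support. Cut its Fourier transform off smoothly to $[-Z,Z]$, leaving $[-Z/2,Z/2]$ unchanged, and call the result $v_Z$. Every Schwartz seminorm of $v-v_Z$ is $O(k^{-B})$ for every $B$.

Choose $W$ with $W(0)=1$ whose Fourier transform is smooth and supported in $[1,2]$. Put
$$G(u,m)=W(u/h)\,v_Z(m),\qquad n_j(u,m)=W\Big(\frac{u+mx_j-y_j}h\Big).$$
The spectrum of $G$ lies in $\{\eta\ge1/h,\ |\zeta|\le Z\}$. The function $n_j$ equals 1 on every line through $b_j$. Multiplication by $n_j$ is a superposition of translations of the spectrum by $\tau(1,x_j)/h$, with $1\le\tau\le2$.

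*Step 3: The product.* Define
$$\psi^\pm=G\cdot\Big(1-\prod_{j:\ \pm x_j>0}(1-n_j)\Big),\qquad g_1=f_{\psi^+}-f_{\psi^-}.$$
Expanding the product writes $\psi^+$ as a sum of terms, each containing $G$ and at least one $n_j$. Since $x_j/h>Z$, every term has spectrum in $\{\eta\ge 1/h,\ \zeta>0\}$. So $f_{\psi^+}$ is supported in $x>0$. Likewise, $f_{\psi^-}$ is supported in $x<0$.

Fix $j$ with $x_j>0$, and let $\Pi=\Pi_{(x_j,\infty)}$. Then $\Pi G=0$. The translations produced by $n_j$ preserve $\zeta-x_j\eta$, so multiplication by $n_j$ commutes with $\Pi$. Consequently,
$$\Pi\psi^+=-(1-n_j)\,\Pi\Big[G\prod_{i\ne j,\ x_i>0}(1-n_i)\Big].$$
On every line through $b_j$, this expression vanishes, while $\psi^+=G$. By (7), on every such line,
$$\int_0^{x_j}g_1(x,u+mx)\,dx=G(u,m). \tag{9}$$
The mirror argument proves (9), as an oriented integral, when $x_j<0$.

Apply (9) to both beacons on the line through $b_i$ and $b_j$, and subtract. This gives $X_0g_1(b_i,b_j)=0$. On the line through $p$ and $b_j$ we have $u=0$, and so
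$$X_0g_1(p,b_j)=\frac{v_Z(\tan\theta_j)}{\cos\theta_j}=\alpha_1(\theta_j)\langle e,\theta_j\rangle+O(k^{-B}).$$
Construct $g_2$ from $\alpha_2$ in the same way, with the axes exchanged. Then $g=\operatorname{Re}(g_1+g_2)$ satisfies (i) and (ii).

*Step 4: Size.* Put $W_*=\sum_{q\le l+1}|W^{(q)}|$. Leibniz's rule gives, with a constant independent of $k$,
$$|\partial_u^{l+1}\psi^\pm|\lesssim h^{-l-1}\,W_*(u/h)\,|v_Z(m)|\prod_{j=1}^k\Big(1+W_*\Big(\frac{u+mx_j-y_j}h\Big)\Big).$$
For fixed $(u,m)$, the factors are independent under the original law of the beacons. Integrating over $y_j$ shows that each has second moment $1+O(h)$. Since $kh\le1$, the product has bounded second moment.

The expected value of the right side of (8) is therefore $O(h^{2l+1}h^{-2l-2}h)=O(1)$. Markov's inequality gives (iii). ■

### B. The optimal exponent

*Theorem 4.2 (Lower Bound):* Let $\Omega$ be convex, $s>4$ and $\epsilon>0$. Let $k$ be sufficiently large and $k^{-(2s-4)}\le r\le1$. Consider any estimator that uses the beacon positions and the ideal hop counts $\lceil d_c/r\rceil$ among $p,b_1,\dots,b_k$. There is a terrain $c\in\mathcal C$ for which
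$$\mathbb E|\hat p-p|\ge k^{-(s+1)-\epsilon}.$$

*Proof:* Take $\epsilon'=\epsilon/(2s+2)$, an integer $l>s+2$ and a unit vector $e$. Put
$$h=k^{-1-\epsilon'},\qquad a=\frac{h^s}{\log k},\qquad \Delta=\frac{h^{s+1}}{\log^2k},\qquad \sigma=h^{2s-2}.$$

*A random terrain.* Let $F$ be the centered stationary Gaussian field with spectral density $(1+|\xi|^2)^{-l}$, independent of the beacons. Its Cameron–Martin space is $H^l$. Put $f=aF(\cdot/h)$ and $c=1+\chi f$, where $\chi$ is a fixed cutoff equal to 1 on $\Omega$.

The $C^s$ norm of $F$ on a unit disc has Gaussian tails. A union bound over $O(h^{-2})$ discs shows that, with probability $1-o(1)$,
$$c\in\mathcal C,\qquad \|c-1\|_{C^1}\le h^{s-1}.$$
On this event, for all $x,y\in\Omega$,
$$d_c(x,y)=\Lambda(x,y)+O(\sigma),\qquad \Lambda(x,y)=|x-y|+X_0f(x,y). \tag{10}$$
The straight segment gives the upper bound in (10). For the lower bound, a cheapest path in the whole plane has bounded length and curvature $O(h^{s-1})$. It is therefore $O(h^{s-1})$-close to the segment in $C^1$. Its length is at least $|x-y|$, and the integral of $c-1$ along it is $X_0f+O(\sigma)$.

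*A Gaussian experiment.* Fix $p$ such that $p_0=p$ and $p_1=p+\Delta e$ both lie in $K$. For $\tau\in\{0,1\}$, consider the observations
$$Y_{ij}=\Lambda(b_i,b_j)+\sigma Z_{ij},\qquad Y_{0j}=\Lambda(p,b_j)-\tau\Delta\langle e,\theta_j\rangle+\sigma Z_{0j},$$
where the $Z_{ij}$, $0\le i<j\le k$, are independent standard Gaussians.

Condition on beacons for which Lemma 4.1 holds. Replacing $f$ by $f+\Delta g$ turns the observations for $\tau=1$ into those for $\tau=0$, up to errors $O(k^{-B})$. By (iii), the squared Cameron–Martin norm of this shift is
$$O\Big(\frac{\Delta^2\log k}{a^2h^2}\Big)=O\Big(\frac1{\log k}\Big).$$
The remaining errors contribute $O(k^{1-2B}/\sigma^2)$ to the relative entropy, which is $o(1)$ for large $B$. By Pinsker's inequality, the two joint laws of the beacons and $Y$ are at total variation distance $o(1)$.

*Return to hop counts.* With probability $1-o(1)$,
$$\Lambda(p_\tau,b_j)=\Lambda(p,b_j)-\tau\Delta\langle e,\theta_j\rangle+O(\Delta^2/h+\Delta h^{s-1}),$$
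and this error is $O(\sigma)$. By (10), when the sensor is at $p_\tau$, each $Y$ is within $O(\sigma\log k)$ of the corresponding true distance, again with probability $1-o(1)$.

Along rays from $x$, the function $\Lambda(x,\cdot)$ has derivative in $[1/2,2]$. Polar coordinates show that, for uniform $y$, the value $\Lambda(x,y)$ is within $t$ of a multiple of $r$ with probability $O(t/r)$. Hence all the numbers $\lceil Y/r\rceil$ equal the ideal hop counts, except with probability
$$o(1)+O(k^2\sigma\log k/r)=o(1).$$
This is where we use $r\ge k^{-(2s-4)}$.

The hop-count data for $p_0$ and $p_1$ are thus at total variation distance $o(1)$, uniformly in $p$. This remains true after conditioning on $c\in\mathcal C$. For every estimator, the two probabilities of an error at least $\Delta/2$ then sum to at least $1-o(1)$.

Averaging over $p$ and the random terrain gives mean error $\gtrsim\Delta$, so some fixed terrain has mean error at least this large. Finally, $\Delta=k^{-(s+1)-\epsilon/2}/\log^2k$, which proves the theorem. ■

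*Corollary 4.3 (Beacon Population):* Let $\Omega$ be convex, $s>5$ and $\epsilon>0$, and use ideal hop counts. As $r\to0$:

- $r^{-1/(s+1)-\epsilon}$ beacons suffice for mean error $O(r)$ on every terrain in $\mathcal C$.
- With at most $r^{-1/(s+1)+\epsilon}$ beacons, the worst-terrain mean error of every estimator, divided by $r$, tends to infinity.

*Proof:* The first statement follows from Theorem 3.4. For the second, extra beacons can always be ignored, so it suffices to take $\epsilon$ small and $k=\lceil r^{-1/(s+1)+\epsilon}\rceil$. Since $2s-4>s+1$, we then have $r\ge k^{-(2s-4)}$. Apply Theorem 4.2 with a sufficiently small parameter in place of $\epsilon$. ■

### C. Isotropic vs. direction-dependent terrain

Suppose now that the cost of a path is its length in a Riemannian metric $\mathbf G$ with $\|\mathbf G-I\|_{C^s}\le A$. The smoothness is the same as before. Only isotropy has been dropped.

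*Proposition 4.4 (Direction-Dependent Terrain):* In a convex field, every estimator has mean error $\gtrsim k^{-(s+1)/2}$ for some such metric, even if it is given exact distances.

*Proof:* Place on the order of $k$ disjoint squares of side $\varrho=k^{-1/2}$ in $K$, with centers $z_q$. Let $\phi$ be a smooth bump that is supported inside the centered unit square and equals 1 on its middle part. For independent uniform signs $\tau_q$ and a small constant $a_0$, put
$$\Phi(x)=x+a_0\varrho^{s+1}\sum_q\tau_q\,\phi\Big(\frac{x-z_q}\varrho\Big)e_1.$$
This is a diffeomorphism of $\Omega$. The metric $D\Phi^{\mathsf T}D\Phi$ is admissible, and its distance is $|\Phi(x)-\Phi(y)|$.

With probability bounded below, the sensor lies well inside the middle part of a square $q$ that contains no beacon. Reverse $\tau_q$ and move the sensor by $2a_0\varrho^{s+1}\tau_qe_1$. This leaves $\Phi(p)$ and every $\Phi(b_j)$ unchanged, so it leaves all observations unchanged. The operation also preserves probability. On average over the two indistinguishable situations, the error is at least $a_0\varrho^{s+1}$. ■

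Mean error $O(r)$ on direction-dependent terrain therefore needs at least a constant times $r^{-2/(s+1)}$ beacons, the square of the population in Corollary 4.3.

## V. Conclusion

For dense planar networks on unknown isotropic terrain of smoothness $s>4$, hop counts to $k$ random beacons locate a random interior sensor with error $O(r+k^{-(s+1)+\epsilon})$. In convex fields with ideal hop counts and $k^{-(2s-4)}\le r\le1$, the exponent $s+1$ is optimal. The scheme uses the same measurements and the same three phases as LSVM. It differs in treating each of the roughly $k^2$ beacon pairs as a training example about the terrain between them.

The results have several limits. The upper bound concerns the average interior sensor, not the worst sensor or those at the border. The lower bound does not cover exact distances or $r<k^{-(2s-4)}$, and we do not claim that the term $r$ is necessary for ideal hop counts. The optimal rates for rougher terrain and for three-dimensional fields are not determined here.
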